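# Uniform-in-Time Minimax Contraction of Gibbs Posteriors for Dynamic Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least-squares Gibbs posterior with Gaussian random walk priors is a convenient tool for estimating and forecasting dynamic random dot product graphs. Its existing uniform-in-time guarantee has two limitations: (1) it allows only $m=O(\log n)$ snapshots of an $n$-node network, where the stated rate is no better than that of one snapshot, and (2) it covers only first-order random walks and in-sample estimation. We prove contraction, uniformly over time, for every $m\le e^n$ and random walks of every order $r$. With a data-driven choice of the prior scale, the rate is minimax, without logarithmic factors, over Hölder classes of every smoothness $\beta\le r$ and every radius. The result extends to forecasts and to networks whose expected degrees tend to zero. We also show that the prior on the scales has to be changed. Under the original half-Cauchy priors, the previously stated rate fails for $m\asymp\log n$, and the uniform error for Lipschitz trajectories can be at least of order $(nm)^{-1/4}$, against the optimal $(nm)^{-1/3}$.

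*Keywords:* Dynamic Networks; Forecasting; Gibbs Posterior; Minimax Rate; Supremum Norm Contraction.

## 1 Introduction

A dynamic network records the relations among $n$ nodes at $m$ time points. A dynamic random dot product graph (RDPG) models the expected adjacency matrix at time $t$ as $X_tX_t^\top$, where the rows of $X_t\in\mathbb R^{n\times d}$ are latent positions. If the positions move slowly, neighboring snapshots should improve the estimate at each time. A bound on the time-averaged error does not show this, and it says little about the last time point, from which forecasts start.

Most Bayesian theory concerns static or time-averaged errors. Xie and Xu (2020) treated a single RDPG. Zhao et al. (2024) obtained nearly minimax time-averaged rates for fractional posteriors under first-order random walks, and Loyal (2024) obtained time-averaged rates for spline priors. Mildner (2026) gives general contraction theory for Gibbs posteriors with dependent data. On the frequentist side, Zhou (2018) found nearly minimax pointwise rates for smooth low-rank matrix functions, and Keriven and Vaiter (2022) showed that smoothing helps in sparse dynamic block models. The closest work is Loyal (2025), who introduced the generalized Bayes dynamic adjacency spectral embedding (GB-DASE) and stated a contraction rate for its maximum error over time when $m=O(\log n)$.

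Our main contribution is a uniform-in-time theorem for all $m\le e^n$. For $\beta$-smooth trajectories observed at sufficiently many times with edge density $\rho$, the relative error is of order $(n\rho m)^{-\beta/(2\beta+1)}$ at every observed time and over a forecast window. A lower bound shows that this is optimal. We keep the loss and the random walk priors of GB-DASE, with any fixed learning rate. We change only the half-Cauchy priors on the scales, which we truncate to a window selected from the data. Our second contribution is a counterexample showing that the untruncated priors do not attain the rate stated by Loyal (2025).

Testing arguments are poorly suited to supremum norms (Castillo, 2014; Hoffmann et al., 2015). Here the posterior is also not log-concave, and the loss does not identify a time-varying rotation. Our proof borrows two classical devices to localize the posterior in time. One is the contour argument of statistical mechanics (Peierls, 1936; Ruelle, 1970). The other is the hole-filling argument for elliptic systems (Widman, 1971).

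Section 2 recalls the existing result, and Section 3 defines the procedure. Section 4 states the guarantees, and Section 5 discusses their limits. All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ for the operator norm, and $\mathcal O_d$ for the orthogonal group. We set $\operatorname{dist}(X,X')=\min_{W\in\mathcal O_d}\|X-X'W\|$. The relation $a\asymp a'$ means that $a/a'$ lies between two positive constants.

### 2.2 Background and Motivation

We observe symmetric matrices
$$Y_t=X_{0t}X_{0t}^\top+E_t\qquad(t=1,\dots,m).$$
A random matrix $E$ is *$\tau$-sub-Gaussian* if $\mathbb P_0(|\langle A,E\rangle|>s)\le2e^{-\tau s^2}$ for all $s>0$ and $\|A\|=1$. Under the RW($r$) prior, the entries of $X_1,\dots,X_r$ are independent $N(0,\sigma_0^2)$. For $t>r$, the $r$-th backward differences $\Delta^rx_{it}$ of the rows are independent $N(0,\sigma_i^2I_d)$. GB-DASE takes $\sigma_i\overset{\rm iid}\sim C^+(0,1)$ and reweights the prior by $\exp(-\lambda\sum_t\|Y_t-X_tX_t^\top\|^2)$.

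Theorem 1 of Loyal (2025) takes $r=1$, $m=O(\log n)$, and marginally sub-Gaussian noise. It assumes that $\|x_{0it}\|\le C_x$, that $\|x_{0it}-x_{0i(t-1)}\|\le dL_i/(nm)$, and that the singular values of $X_{0t}$ are at least $\tilde\sigma\sqrt n$. It states that $n^{-1}\max_t\|X_tX_t^\top-X_{0t}X_{0t}^\top\|$ contracts at the rate
$$\tilde\epsilon_{nm}=\frac{d^{1/2}\max_iL_i^{1/3}}{m^{1/3}n^{2/3}}+\sqrt{\frac{d\log(nm)}{nm}}.\tag{1}$$
When $m=O(\log n)$, this is at least of order $n^{-1/2}$, the rate from a single snapshot. The assumptions also force $d\le C_x^2/\tilde\sigma^2$, so we treat $d$ as fixed.

## 3 Random Walk Priors with a Bandwidth

### 3.1 The Generalized Posterior

Let $\rho\in(0,1]$ be the order of the entries of $X_{0t}X_{0t}^\top$, with $\rho=1$ for dense networks. A *bandwidth* is an integer $b$ with $b=1$ or $2r\le b\le m-r$. It represents the number of snapshots to be pooled. Set
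$$\epsilon_b=(n\rho b)^{-1/2},\qquad s_1=1,\qquad s_b=n^{-1/2}b^{-r}\quad(b>1).$$
Take the RW($r$) prior with the half-Cauchy law of each $\sigma_i$ truncated to $[s_b/2,2s_b]$. Any other law on $[s_b/2,2s_b]^n$ would also do. Let $\Pi_b$ be the Gibbs posterior obtained by reweighting this prior by
$$\exp\Big(-\frac\lambda\rho\sum_{t=1}^m\|Y_t-X_tX_t^\top\|^2\Big),$$
where $\lambda>0$ is fixed. As in Loyal (2025), forecasts of $X_t$ for $t>m$ continue the random walk, and we regard them as part of $\Pi_b$.

### 3.2 Selecting the Bandwidth $b$

We use the method of Lepski (1991), which Yoo and van der Vaart (2017) applied to Gaussian priors in regression. Let $\mathcal B$ consist of $1$ and the bandwidths among $2r,4r,8r,\dots$. In the Bernoulli setting (N3) below, we delete those with $n\rho b<\log^3(nm)$.

Fix a threshold $M$ and a level $\alpha\in[e^{-n},1/4]$. Let $\hat b$ be the largest $b\in\mathcal B$ such that, for every smaller $b'\in\mathcal B$,
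$$(\Pi_b\otimes\Pi_{b'})\Big(\max_{t<m+b'}\|X_tX_t^\top-X_t'X_t'^\top\|>2Mn\rho\epsilon_{b'}\Big)\le2\alpha.\tag{2}$$
Here $X$ and $X'$ are independent draws from the two posteriors. The rule involves $O(\log m)$ posteriors.

## 4 Theoretical Guarantees

We use two conditions on the true latent positions.

**(A1)** For $t\le m$, the $d$ singular values of $X_{0t}/\sqrt{n\rho}$ lie in $[1/C_0,C_0]$.

**(A2)** For all $t\ge1$, $X_{0t}=\sqrt{n\rho}\,f(t/m)$, where $f:\mathbb R\to\mathbb R^{n\times d}$ satisfies $\|f^{(j)}(u)-f^{(j)}(v)\|\le L|u-v|^{\beta-j}$ with $j=\lceil\beta\rceil-1$. Here $0<\beta\le r$, and $L\ge0$ may depend on $n$ and $m$ in any way.

The first theorem is deterministic. The noise enters only through the event
$$\mathcal N_b=\Big\{\Big\|\sum_{t\in J}E_t\Big\|_{\rm op}\le\kappa\sqrt{n\rho b}\ \text{ for all intervals }J\subset\{1,\dots,m\}\text{ with }|J|\le b\Big\}.$$

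**Theorem 1.** *There are $\epsilon_0,M_0>0$, depending only on $(d,r,C_0,\lambda,\sigma_0,\kappa)$, with the following property. Let $m\le e^n$, assume (A1), and let $b$ be a bandwidth with $\epsilon_b\le\epsilon_0$. If $b>1$, assume also (A2) and $L(b/m)^\beta\le\epsilon_b$. Then, on $\mathcal N_b$,*
$$\Pi_b\Big(\max_{t<m+b}\|X_tX_t^\top-X_{0t}X_{0t}^\top\|>M_0n\rho\epsilon_b\Big)\le e^{-n}.$$

We apply it in three settings.

**(N1)** $\rho=1$, and each $E_t$ is $\tau$-sub-Gaussian. The temporal dependence is arbitrary.

**(N2)** $\rho=1$, and $|J|^{-1/2}\sum_{t\in J}E_t$ is $\tau$-sub-Gaussian for every interval $J$. This covers independent centered sub-Gaussian noise and conditionally sub-Gaussian martingale differences.

**(N3)** The $Y_{ij,t}$, $i\le j$, are independent Bernoulli variables with means $x_{0it}^\top x_{0jt}\le C_0\rho$.

Define $b_*=\max[1,\min\{m,(m^{2\beta}/(L^2n\rho))^{1/(2\beta+1)}\}]$ and
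$$\epsilon_*=(n\rho b_*)^{-1/2}\asymp\min\Big\{\frac{L^{1/(2\beta+1)}}{(n\rho m)^{\beta/(2\beta+1)}},\frac1{\sqrt{n\rho}}\Big\}+\frac1{\sqrt{n\rho m}}.$$
The following is our main statistical result.

**Theorem 2.** *Let $m\le e^n$ and assume (A1) and (A2). Assume either (N2), or (N3) with $\log^2(nm)\le n$ and $n\rho b_*\ge3r\log^3(nm)$. Let $M$ exceed a constant depending only on $(d,r,C_0,\lambda,\sigma_0,\tau)$. Then there are $M_1,M_2$, depending only on these quantities and $M$, such that for large $n$,*
$$\mathbb E_0\,\Pi_{\hat b}\Big(\max_{t<m+b_*/(3r)}\|X_tX_t^\top-X_{0t}X_{0t}^\top\|>M_1n\rho\epsilon_*\Big)\le4\alpha+\delta,$$
$$\mathbb E_0\,\Pi_{\hat b}\Big(\max_{t\le m}\operatorname{dist}^2(X_t,X_{0t})>M_2n\rho\epsilon_*^2\Big)\le4\alpha+\delta.$$
*Here $\delta=e^{-n}$ under (N2) and $\delta=(nm)^{-1}$ under (N3). Under (A1) and (N1) alone, both bounds hold with $b_*=1$, $\epsilon_*=n^{-1/2}$, and $\delta=e^{-n}$.*

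The procedure uses neither $\beta$ nor $L$, and it is the same under (N1) and (N2). Under the hypotheses of Loyal (2025), the last assertion gives the rate $n^{-1/2}=O(\tilde\epsilon_{nm})$, and it remains valid up to $m=e^n$. If the noise also satisfies (N2), linear interpolation of the trajectories gives (A2) with $\beta=1$ and $L=d\bar L/n$, where $\bar L^2=n^{-1}\sum_iL_i^2$. The rate is then
$$\min\Big\{\frac{\bar L^{1/3}}{m^{1/3}n^{2/3}},\frac1{\sqrt n}\Big\}+\frac1{\sqrt{nm}}.$$
Compared with (1), the logarithm disappears, a root mean square replaces $\max_iL_i$, and the rate is never of larger order than $n^{-1/2}$.

For fixed $L$ and $m\ge n^{1/4}$, the RW(2) prior attains $(nm)^{-2/5}$ for dense networks with $\beta=2$, and so do its linear forecasts. Under (N3) with fixed $\beta$ and $L$, the condition on $n\rho b_*$ holds once $n\rho m$ exceeds a power of $\log(nm)$. The expected degree $n\rho$ may therefore tend to zero.

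The rate cannot be improved.

**Theorem 3.** *Let $C_0\ge3\sqrt d$ and $\epsilon_*\le1$. There is $c=c(d,r)>0$ such that, for large $n$,*
$$\inf_{\hat P}\ \sup\ \mathbb P_0\big(\|\hat P-X_{0m}X_{0m}^\top\|\ge cn\rho\epsilon_*\big)\ge\tfrac12,$$
*where the infimum is over all estimators and the supremum is over models satisfying (A1), (A2), and (N3). The same holds for the event $\operatorname{dist}^2(\hat X,X_{0m})\ge cn\rho\epsilon_*^2$.*

For $\rho=1$ these models satisfy (N2) with $\tau=1$. Repeating one snapshot $m$ times shows that $n^{-1/2}$ is optimal under (N1). Some restriction on temporal dependence is thus necessary for any gain from pooling.

Finally, we show that the untruncated priors fail. A related failure of spatial adaptation is known for hierarchical Gaussian priors in regression (Ročková and Rousseau, 2021).

**Theorem 4.** *Let $d=r=\rho=1$, and let $\Pi^{\rm HC}$ be the GB-DASE posterior of Section 2.2. Suppose that for all symmetric $A_1,\dots,A_m$,*
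$$\mathbb E_0\exp\Big(\sum_t\langle A_t,E_t\rangle\Big)\le\exp\Big(\frac1{8\lambda}\sum_t\|A_t\|^2\Big).\tag{3}$$
*There are $A,D\ge1$, depending only on $(\lambda,\sigma_0)$, with the following property. Let $n$ be large, let $w$ be an integer with $1\le w\le m/\{A\log(nm)\}$, and let*
$$x_{0it}=\tfrac12+h\Big(1-\frac{m-t}w\Big)_+,\qquad h=\Big(\frac m{D^3nw^2}\Big)^{1/2}\le\tfrac14 .$$
*Then*
$$\mathbb E_0\,\Pi^{\rm HC}\Big(\max_{t\le m}\|X_tX_t^\top-X_{0t}X_{0t}^\top\|\le nh/20\Big)\le e^{-n}.$$

Condition (3) holds for independent Bernoulli edges when $\lambda\le1/2$. For any $\lambda$, it holds for independent Gaussian noise with a small enough fixed variance.

Take $w=1$ and $m=\lceil2A\log n\rceil$. The hypotheses of Theorem 1 of Loyal (2025) hold with $L_i=nmh$, yet $h/\tilde\epsilon_{nm}\asymp m^{1/3}\to\infty$. That theorem therefore does not hold as stated. In its proof, the bound on the numerator treats a large maximum over $t$ as if all $m$ terms were large.

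For $m\ge n^{1/3}$, take instead $w=\lceil m^{3/4}n^{-1/4}\rceil$. Then (A2) holds with $\beta=L=1$, and $h\asymp(nm)^{-1/4}$, whereas Theorem 2 gives $(nm)^{-1/3}$ once $m\ge n^{1/2}$.

## 5 Discussion

Gaussian random walk priors pool information optimally at every time point, provided their scale is selected by a uniform criterion. Half-Cauchy priors select it through the total fit and can smooth away a short episode of change.

Our result has three limitations. The selection step is empirical Bayes, and its threshold must exceed a constant that we have not made explicit. The dimension $d$ and the order of $\rho$ are taken as known. The bounds are uniform over time but averaged over nodes, and they do not address the coverage of credible sets.

---

# Supplementary Material

## A Proof of Theorem 1

We first integrate out the fluctuations within blocks of about $b$ time points, which leaves a Markov chain of polynomials. A contour argument gives a uniform but suboptimal bound for this chain. That bound allows us to linearize the loss around any time point, and hole filling then gives the optimal bound.

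### A.1 Additional Notation

Constants $c,C>0$ depend only on $(d,r,C_0,\lambda,\sigma_0,\kappa)$, and a letter subscript marks further dependence. We take $\epsilon_0$ small enough whenever needed. Put
$$\epsilon=\epsilon_b,\qquad\Gamma=n/\epsilon^2,$$
and note that $1/\epsilon\le\sqrt{nm}\le e^n$.

We fix data in $\mathcal N_b$ and condition on $\sigma_{1:n}$. This suffices because all bounds are uniform in $\Lambda=\operatorname{diag}(\sigma_i/s_b)$, whose diagonal entries lie in $[1/2,2]$. "With high probability" (w.h.p.) means with posterior probability at least $1-e^{-3n}$. We intersect at most five such events.

Throughout Section A, we divide $X_t$ and $X_{0t}$ by $\sqrt{n\rho}$, and $Y_t$ and $E_t$ by $n\rho$. The loss then has weight $\lambda\Gamma/b$, and $\|b^{-1}\sum_{t\in J}E_t\|_{\rm op}\le\kappa\epsilon$ for $|J|\le b$. The goal is $\max_{t<m+b}\|X_tX_t^\top-X_{0t}X_{0t}^\top\|\le C\epsilon$.

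### A.2 Preliminary Lemmas

**Lemma S.1.** *If $X,X'\in\mathbb R^{n\times d}$ and $s$ is the smallest singular value of $X'$, then*
$$\{2(\sqrt2-1)\}^{1/2}s\operatorname{dist}(X,X')\le\|XX^\top-X'X'^\top\|\le\operatorname{dist}(X,X')\{2\|X'\|+\operatorname{dist}(X,X')\}.$$

The first inequality is Lemma 5.4 of Tu et al. (2016). The second follows by expanding the product.

**Lemma S.2.** *On a normed space of dimension at most $Cn$, normalize Lebesgue measure so that balls of radius $\epsilon$ have measure one. Let $\mu\ge0$ be measurable. Suppose that $\|q\|\le C\{1+\mu(q)\}$ and that every $q$ is within $C\mu(q)$ of a fixed subspace of dimension at most $C$. Then $\int e^{-a\Gamma\mu(q)^2}dq\le e^{C_an}$ for every $a>0$. In particular, this holds for $\mu=\|\cdot\|$.*

*Proof.* For an integer $s\ge1$, the set $\{\mu\le s\epsilon\}$ is covered by $(C/\epsilon)^C\le e^{Cn}$ balls of radius $Cs\epsilon$. Its measure is therefore at most $(Cs)^{Cn}$. The integral is at most $\sum_s(Cs)^{Cn}e^{-an(s-1)^2}\le\{\sum_s(Cs)^Ce^{-a(s-1)^2}\}^n$. ∎

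These lemmas settle the case $b=1$. Let $\delta_t=\operatorname{dist}(X_t,X_{0t})$ and $F_t=X_tX_t^\top-X_{0t}X_{0t}^\top$. Up to an additive constant, the loss at time $t$ is $\lambda\Gamma(\|F_t\|^2-2\langle E_t,F_t\rangle)$. Since $F_t$ has rank at most $2d$, we have $|\langle E_t,F_t\rangle|\le C\epsilon\|F_t\|$. The loss is thus at least $c\Gamma\delta_t^2-Cn$, and at most $Cn$ when $\|X_t-X_{0t}\|\le\epsilon$. The quadratic terms of the negative log prior that involve $X_t$ sum to a value in $[0,Cn(1+\max_{s\le m}\delta_s^2)]$. By Lemma S.2, with a smaller $c$,
$$\mathbb E_{\Pi_1}\big(e^{c\Gamma\delta_t^2}\mid X_s,\ s\le m,\ s\ne t\big)\le\exp\{Cn(1+\max_{s\ne t}\delta_s^2)\}.$$
Markov's inequality and a union bound give $\max_t\delta_t^2\le C\epsilon^2(1+\max_t\delta_t^2)$ w.h.p. Hence $\max_t\delta_t\le C\epsilon$, and Lemma S.1 finishes this case. From now on $b\ge2r$.

### A.3 Reduction to a Chain of Polynomials

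**Blocks and norms.** Let $K=\lfloor(m-r)/b\rfloor$. Set $t_k=r+kb$ for $0\le k<K$, $t_K=m$, and $u_k=t_k/b$. Let $I_k=\{t_{k-1}+1,\dots,t_k\}$. Let $J_k=I_k$, except that $J_1=\{1,\dots,t_1\}$. For a function $g$ and a sequence $(A_t)_{t\in J_k}$, define
$$\|g\|_k=\sup_{|u-u_k|\le3}\|g(u)\|,\qquad|A|_k^2=\frac1b\sum_{t\in J_k}\|A_t\|^2,$$
$$[A]_k=\max_{t\in J_k}\|A_t\|+\sum_{t-1,\,t\in J_k}\|A_t-A_{t-1}\|.$$
We identify $g$ with the sequence $g(t/b)$. The norm $[\cdot]_k$ is submultiplicative.

Lagrange interpolation gives two facts about matrix polynomials $g$ of degree $p\le2r-2$, with constants independent of the matrix size.

- **(P1)** $\|g\|_k\asymp|g|_k\asymp[g]_k$. This uses $b\ge2r$, which ensures that $J_k$ contains at least $cb$ disjoint sets of $2r-1$ points spaced at least $cb$ apart.
- **(P2)** If $\|g\|\le a$ on an interval of length $\ell$, then $\|g^{(i)}\|\le Ca\ell^{-i}(1+x/\ell)^p$ at distance $x$ from that interval.

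Let $\mathcal Q$ be the space of $\mathbb R^{n\times d}$-valued polynomials of degree less than $r$. All Taylor polynomials are taken in $\mathcal Q$ unless stated otherwise.

**A reference path.** Let $Z$ be the convolution of $u\mapsto f(ub/m)$ with a fixed smooth kernel on $[-1,1]$ that has integral one and vanishing moments of orders $1,\dots,r-1$. The kernel reproduces polynomials of degree less than $r$, and its $r$-th derivative annihilates them. Expanding $f$ to order $\lceil\beta\rceil-1$ and using $L(b/m)^\beta\le\epsilon$, we obtain
$$\|Z(t/b)-X_{0t}\|\le C\epsilon,\qquad\|Z^{(r)}\|\le C\epsilon .$$
Let $z_k$ be the Taylor polynomial of $Z$ at $u_k$. By Taylor's theorem, (A1), and (P1),
$$\|Z(u)-z_k(u)\|\le C\epsilon|u-u_k|^r,\quad\|z_k\|_k\le C,\quad\|z_k-z_l\|_l\le C\epsilon(1+|k-l|)^r.\tag{S.1}$$
For $t\in J_k$, the singular values of $z_k(t/b)$ are at least $c$. The residuals $\tilde E_t=Y_t-(z_kz_k^\top)(t/b)$ satisfy
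$$\Big\|\frac1b\sum_{t\in J}\tilde E_t\Big\|_{\rm op}\le C\epsilon\quad\text{for every interval }J\subset J_k.\tag{S.2}$$

**States.** Let the *state* $q_k\in\mathcal Q$ satisfy $q_k(t/b)=X_t$ for $t_k-r<t\le t_k$. Put
$$g_s(u)=\frac1{(r-1)!}\prod_{j=1}^{r-1}\Big(u-\frac{s-j}b\Big),\qquad\bar g_s(t)=g_s(t/b)\mathbf 1\{s\le t\}.$$
Then $[\bar g_s]_k\le C$ for $s\in I_k$. Solving the prior recursion gives, for $t\in J_k$,
$$X_t=q_{k-1}(t/b)+\frac1{\sqrt{\Gamma b}}\sum_{s\in I_k}\bar g_s(t)\Lambda\zeta_s,\qquad q_k-q_{k-1}=\frac1{\sqrt{\Gamma b}}\sum_{s\in I_k}g_s\Lambda\zeta_s,\tag{S.3}$$
where the $\zeta_s$ are independent standard Gaussian matrices under the prior.

For a unit vector $a\in\mathbb R^r$, the sum $\sum_{i<r}a_ig_s^{(i)}(u_k)$ is a polynomial in $u_k-s/b$. By triangularity, its coefficient vector has norm $\asymp1$. By (P1), the matrix $b^{-1}\sum_{s\in I_k}g_s^{(i)}(u_k)g_s^{(j)}(u_k)$, $0\le i,j<r$, therefore has eigenvalues $\asymp1$. Thus $q_k-q_{k-1}$ has prior density proportional to $e^{-P_k}$, where, for some scalars $p_{ij}$,
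$$P_k(q)=\sum_{i,j<r}p_{ij}\langle\Lambda^{-1}q^{(i)}(u_k),\Lambda^{-1}q^{(j)}(u_k)\rangle\asymp\Gamma\|q\|_k^2.\tag{S.4}$$

Write $(\zeta_s)_{s\in I_k}=\bar\zeta+\zeta'$, where $\bar\zeta$ is the prior conditional mean given $q_k-q_{k-1}$. It is an orthogonal projection of rank $rnd$ applied to $\zeta$, and $\|\bar\zeta\|^2=2P_k(q_k-q_{k-1})$. Split the first identity in (S.3) as $X_t=S_t+B_t$, where $B_t$ is the contribution of $\zeta'$. Under the prior, the bridges $B$ of different blocks are independent of each other and of all states.

The matrix $S_t$ is a linear combination, with scalar weights, of the coefficients of $q_{k-1}$ and $q_k$. By Cauchy–Schwarz,
$$[S-q_k]_k\le C\|q_k-q_{k-1}\|_k.\tag{S.5}$$
On $J_k$, define $F=SS^\top-z_kz_k^\top$ and
$$\mathcal L_k=|XX^\top-z_kz_k^\top|_k^2-\frac2b\sum_{t\in J_k}\langle\tilde E_t,X_tX_t^\top-(z_kz_k^\top)(t/b)\rangle,\qquad\Phi_k=-\log\mathbb E_Be^{-\lambda\Gamma\mathcal L_k},$$
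where $\mathbb E_B$ is the prior expectation over the bridge. To $\Phi_1$ we add the initial prior term $n\rho\sum_{t\le r}\|S_t\|^2/(2\sigma_0^2)$.

The posterior density of the states is proportional to $\exp(-\sum_{k=1}^KH_k)$, with
$$H_k(q_{k-1},q_k)=P_k(q_k-q_{k-1})+\Phi_k .$$
Each $H_k$ is unchanged when both arguments are multiplied on the right by the same $W\in\mathcal O_d$. We normalize $dq_k$ so that $\{\|q\|_k\le\epsilon\}$ has measure one.

**Lemma S.3.** *For all values of the states,*
$$c\Gamma|\operatorname{dist}(S,z_k)|_k^2-C\Gamma\epsilon[F]_k-Cn(1+[S]_k^2)\le\Phi_k\le C\Gamma[F]_k^2+Cn .$$
*Moreover, for $t\in J_k$,*
$$\mathbb E_{\Pi_b}\big(e^{c\Gamma\|B_t\|^2}\mid q_0,\dots,q_K\big)\le\exp\{C\Gamma[F]_k^2+Cn(1+[S]_k^2)\}.$$

*Proof.* The noise term in $\mathcal L_k$ is $-2(N_0+N_1+N_2)$, where
$$N_0=\frac1b\sum_t\langle\tilde E_t,F_t\rangle,\quad N_1=\frac2b\sum_t\langle\tilde E_tS_t,B_t\rangle,\quad N_2=\frac1b\sum_t\langle\tilde E_tB_t,B_t\rangle .$$
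The values and increments of $F$ have rank at most $4d$. Summation by parts and (S.2) give $|N_0|\le C\epsilon[F]_k$. They also give $\|b^{-1}\sum_t\bar g_s(t)\tilde E_tS_t\|\le C\epsilon[S]_k$. Hence $\Gamma N_1$ is a centered Gaussian variable with variance at most $Cn[S]_k^2$.

Next, consider a quadratic form $Q$ in $\zeta'$ whose blocks, indexed by $I_k\times I_k$, have operator norm at most $a/b$. Its matrix has operator norm at most $2a$, squared Frobenius norm at most $Cna^2$, and absolute trace at most $Cna$. Compression to the range of $\zeta'$ preserves these bounds, because it changes the trace by at most $2a\cdot rnd$. Since $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$,
$$|\mathbb E_BQ|\le Cna,\qquad\text{and}\qquad\mathbb E_Be^Q\le e^{Cn}\ \text{ if }a\le1/8.\tag{S.6}$$
The blocks of $\Gamma N_2$ are $b^{-2}\sum_t\bar g_s(t)\bar g_{s'}(t)\Lambda\tilde E_t\Lambda$, so summation by parts gives $a\le C\epsilon$. For $\Gamma\|B_t\|^2$ and $\Gamma|B|_k^2$ we have $a\le C$.

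For a small constant $\theta>0$, Lemma S.1 gives
$$\lambda|XX^\top-z_kz_k^\top|_k^2\ge2\theta|\operatorname{dist}(X,z_k)|_k^2\ge\theta|\operatorname{dist}(S,z_k)|_k^2-2\theta|B|_k^2 .$$
Separate the terms linear and quadratic in $B$ by Cauchy–Schwarz, and apply (S.6). For $\theta$ and $\epsilon_0$ small,
$$\mathbb E_Be^{\theta\Gamma\|B_t\|^2-\lambda\Gamma\mathcal L_k}\le\exp\{-\theta\Gamma|\operatorname{dist}(S,z_k)|_k^2+C\Gamma\epsilon[F]_k+Cn(1+[S]_k^2)\}.\tag{S.7}$$
This proves the lower bound on $\Phi_k$.

For the upper bound, note that $\|S_t\|^2\le C(1+[F]_k)$, $\mathbb E_B\|B_t\|^2\le C\epsilon^2$, and $\mathbb E_B\|B_t\|^4\le C\epsilon^4$. Therefore $\mathbb E_B\mathcal L_k\le C([F]_k^2+\epsilon^2)$, and Jensen's inequality applies. The initial prior term lies in $[0,Cn(1+[F]_1)]$ and affects neither bound. Dividing (S.7) by $\mathbb E_Be^{-\lambda\Gamma\mathcal L_k}$ proves the last claim. ∎

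Define $\mu_k(q)=|\operatorname{dist}(q,z_k)|_k$ and the *energy*
$$e_k=\mu_k(q_k)^2+\|q_k-q_{k-1}\|_k^2\qquad(1\le k\le K).$$
By (P1) and Lemma S.1,
$$\|q\|_k\le C\{1+\mu_k(q)\},\qquad\|qq^\top-z_kz_k^\top\|_k\le C\mu_k(q)\{1+\mu_k(q)\}.\tag{S.8}$$
With (S.5), this gives $[S]_k\le C(1+\sqrt{e_k})$ and $[F]_k\le C(\sqrt{e_k}+e_k)$. Also $|\operatorname{dist}(S,z_k)|_k^2+\|q_k-q_{k-1}\|_k^2\ge ce_k$. Lemma S.3 and (S.4) now yield, for small $\epsilon_0$,
$$c\Gamma e_k-Cn\le H_k\le C\Gamma(e_k+e_k^2)+Cn.\tag{S.9}$$

Let $\mathcal Q_k\subset\mathcal Q$ consist of the polynomials whose coefficients have columns in the span of the columns of the coefficients of $z_k$. Its dimension is at most $r^2d^2$. Projecting onto that span and using (P1), we see that every $q$ is within $C\mu_k(q)$ of $\mathcal Q_k$. So Lemma S.2 applies to $\mu_k$.

### A.4 A Coarse Uniform Bound

Let $T=\min\{K,\lfloor\epsilon^{-1/r}\rfloor\}$, so that $\epsilon T^r\le1$. Partition $\{1,\dots,K\}$ into *segments* of between $T$ and $2T$ consecutive indices. The energy of a segment is the sum of its $e_k$.

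By (S.1), $Z$ is bounded on $[0,m/b]$. Hence $z_k$ is bounded on an interval of length $T$ containing $u_k$. By (P2) and Taylor's theorem, for $0\le i\le r$,
$$\|z_k^{(i)}(u)\|\le CT^{-i}\ \text{ for }|u-u_k|\le3T,\qquad\|Z^{(i)}\|\le CT^{-i}\ \text{ on }[0,m/b].\tag{S.10}$$
Call $q$ *$R$-tame at $k$* if $\mu_k(q)\le R\sqrt T\epsilon$ and $\|qq^\top-z_kz_k^\top\|\le R\epsilon T^r$ on $|u-u_k|\le T$. The next lemma shows that tame states are close to slowly rotating copies of $Z$.

**Lemma S.4.** *(i) If a segment has energy at most $AT\epsilon^2$, then $q_k$ is $R$-tame at $k$ for every $k$ in it, with $R=C_A$.*

*(ii) For every $R$ there are $T_R$ and $c_R\le1/4$ with the following property. If $T\ge T_R$ and $q$ is $R$-tame at $k$, there is a smooth $\mathcal O_d$-valued function $W$ on $|u-u_k|\le c_RT$ with $\|W^{(i)}\|\le C_RT^{-i}$ for $i\le r$. The Taylor polynomial $G$ of $ZW$ at $u_k$ satisfies $\|q-G\|_k\le C_R\{\mu_k(q)+\epsilon\}$ and*
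$$G\in\mathcal Q_k,\qquad\|GG^\top-z_kz_k^\top\|_k\le C_R\epsilon,\qquad\|G-G(u_k)\|_k\le C_R/T.\tag{S.11}$$

*Proof.* (i) Let $k,l$ be in the segment. Telescoping, (P2), and Cauchy–Schwarz give $\|q_k-q_l\|_l\le CT^{r-1}\sum_i\sqrt{e_i}\le C_A\epsilon T^r$, where the sum runs over the segment. By (S.1) and (S.8), $\|q_kq_k^\top-z_kz_k^\top\|_l\le C_A\epsilon T^r$. As $l$ varies, this bound covers an interval of length at least $T$ containing $u_k$. Apply (P2).

(ii) Put $\Psi=qq^\top-z_kz_k^\top$. Tameness and (S.10) show that $q$ is bounded on $|u-u_k|\le T$. On that interval (P2) gives
$$\|q^{(i)}\|\le C_RT^{-i},\qquad\|\Psi^{(i)}\|\le C_R\epsilon T^{r-i}.$$
By (S.8) and Lemma S.1, $\operatorname{dist}\{q(u_k),z_k(u_k)\}\le C_R\sqrt T\epsilon\le C_RT^{-1/2}$. Choose $c_R$ small and then $T_R\ge3/c_R$ large. On $|u-u_k|\le c_RT$, the singular values of $z_k$ are then at least $c$, and $\operatorname{dist}(q,z_k)$ is below any prescribed constant. Consequently the singular values of $z_k^\top q$ are bounded below.

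Let $W$ be the orthogonal polar factor of $z_k^\top q$. It attains $\operatorname{dist}(q,z_k)$. It satisfies the derivative bounds because the polar factor is a smooth function of an invertible $d\times d$ matrix.

Put $U=q-z_kW$ and $\bar q=(q+z_kW)/2$. Then $\Psi=U\bar q^\top+\bar qU^\top$. Since $W^\top z_k^\top q$ is symmetric, so is $U^\top\bar q$. Therefore
$$\Psi\bar q=\mathcal S(U),\qquad\text{where }\mathcal S(V)=V\bar q^\top\bar q+\bar q\bar q^\top V .$$
The operator $\mathcal S$ is self-adjoint with eigenvalues at least $c$, and its $i$-th derivative in $u$ has norm at most $C_RT^{-i}$. The same derivative bounds hold for $\mathcal S^{-1}$. Leibniz's rule applied to $U=\mathcal S^{-1}(\Psi\bar q)$ gives $\|U^{(r)}\|\le C_R\epsilon$.

The Taylor polynomial of $U$ at $u_k$ is $q-G$. Hence
$$\|G-z_kW\|_k=\|U-(q-G)\|_k\le C_R\epsilon .$$
Since $|U|_k=\mu_k(q)$, (P1) gives the bound on $\|q-G\|_k$. The last display gives the second claim in (S.11). The first and third follow from Leibniz's rule for $z_kW$. ∎

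**Lemma S.5.** *W.h.p., every segment has energy at most $CT\epsilon^2$.*

*Proof.* Call a segment *good* if its energy is at most $AT\epsilon^2$, with $A$ chosen below. Let $\mathcal R_k$ be the set of $q$ that are $R$-tame at $k$ and satisfy $\mu_k(q)\le\sqrt A\epsilon$, where $R$ comes from Lemma S.4(i). This set is invariant under right multiplication by $\mathcal O_d$. Each good segment contains an index $k$ with $q_k\in\mathcal R_k$.

Suppose first that there are several segments. Then $T=\lfloor\epsilon^{-1/r}\rfloor$, so $T\ge T_R$ and $T^{-r}\le C\epsilon$. We claim that for $l-j\ge T$,
$$\Pi_b\Big(q_j\in\mathcal R_j,\ q_l\in\mathcal R_l,\ \sum_{j<k\le l}e_k\ge x\epsilon^2\Big)\le\exp[n\{-c_1x+C_1(l-j)+C_AT\}],\tag{S.12}$$
where $c_1$ and $C_1$ do not depend on $A$.

Let $\mathcal Z(q_j,q_l)$ be the integral of $\exp(-\sum_{j<k\le l}H_k)$ over $q_{j+1},\dots,q_{l-1}$. In (S.9), use half of $c\Gamma e_k$ for the energy constraint and the other half to integrate the increments by Lemma S.2. The part of $\mathcal Z$ on which $\sum e_k\ge x\epsilon^2$ is then at most
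$$\exp\{-c_1nx+Cn(l-j)\}.\tag{S.13}$$

For a lower bound on $\mathcal Z$, take $q_j\in\mathcal R_j$ and $q_l\in\mathcal R_l$, with rotation paths $W_j,W_l$ from Lemma S.4(ii). Let $\Sigma$ be a fixed reflection. After possibly replacing $q_l$ by $q_l\Sigma$, the two paths have the same determinant. Let $\chi$ be a smooth $[0,1]$-valued cutoff that equals one near zero and vanishes outside $(-1,1)$. The path
$$u\mapsto W_j\big[u_j+(u-u_j)\chi\{(u-u_j)/(c_RT)\}\big]$$
agrees with $W_j$ near $u_j$ and equals $W_j(u_j)$ for $|u-u_j|\ge T/4$. Modify $W_l$ in the same way. Join $W_j(u_j)$ to $W_l(u_l)$ by a smoothly parametrized geodesic during $[u_j+T/4,u_j+T/2]$.

The resulting path $\Omega$ satisfies $\|\Omega^{(i)}\|\le C_AT^{-i}$, so $\|(Z\Omega)^{(r)}\|\le C_A\epsilon$ by (S.10). Consider configurations in which each $q_k$, $j<k<l$, is within $\epsilon$ in $\|\cdot\|_k$ of the Taylor polynomial of $Z\Omega$ at $u_k$. They form a set of measure one. By Lemma S.4(ii), $q_j$ and $q_l$ are within $C_A\epsilon$ of the corresponding Taylor polynomials. On this set, $e_k\le C_A\epsilon^2$ for all $j<k\le l$. For all but $CT$ of these indices, $\Omega$ is constant near the block, and then $e_k\le C\epsilon^2$. By (S.9),
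$$\mathcal Z(q_j,q_l)+\mathcal Z(q_j,q_l\Sigma)\ge\exp\{-Cn(l-j)-C_AnT\}.\tag{S.14}$$

Let $\omega(q_j,q_l)$ be the integral of the remaining factors $e^{-H_k}$ over the states outside $[j,l]$. Reflecting every state from $l$ onward shows that $\omega(q_j,q_l\Sigma)=\omega(q_j,q_l)$. The normalizing constant of the posterior therefore equals
$$\frac12\iint\omega(q_j,q_l)\{\mathcal Z(q_j,q_l)+\mathcal Z(q_j,q_l\Sigma)\}\,dq_j\,dq_l .$$
Restricting this integral to $\mathcal R_j\times\mathcal R_l$ and comparing (S.13) with (S.14) proves (S.12).

The same bound holds with a *free end*, meaning $j=0$ with no condition on $q_0$, or $l=K$ with no condition on $q_K$. In that case we integrate the free state as well, and continue $\Omega$ as a constant toward that end. If both ends are free, we take $\Omega=I_d$, and the last integration in (S.13) uses Lemma S.2 with $\mu_K$. The case of two free ends needs no condition on $T$, so it also covers a single segment.

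Now suppose that some segment has energy above $A'T\epsilon^2$. Choose $j$ and $l$, with $q_j\in\mathcal R_j$ and $q_l\in\mathcal R_l$, in the nearest good segments to its left and right. Use a free end if there is no such segment. If $N$ other whole segments lie in between, none of them is good, and $T\le l-j\le2T(N+3)$. Hence
$$\epsilon^{-2}\sum_{j<k\le l}e_k\ge(A'+AN)T\ge(A'-3A)T+A(l-j)/2 .$$
Take $A=2C_1/c_1$. By (S.12), each of the at most $(K+1)^2\le e^{2n}$ choices of ends has probability at most $\exp[-nT\{c_1(A'-3A)-C_A\}]$. A large constant $A'$ completes the proof. ∎

### A.5 Proof of the Main Result

*Proof of Theorem 1.* On the event of Lemma S.5, we have $e_k\le CT\epsilon^2$, the norms $\|q_k\|_k$ and $[S]_k$ are bounded, and each $q_k$ with $k\ge1$ is $R$-tame at $k$ for a constant $R$. We first show that, w.h.p., this event also entails
$$[F]_k+\|q_kq_k^\top-z_kz_k^\top\|_k\le C\epsilon\qquad(1\le k\le K).\tag{S.15}$$
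If $T<T_R$, then $e_k\le C\epsilon^2$ and (S.15) is immediate. So assume $T\ge T_R$.

**Step 1: a finite set of centers.** Fix $k_0\in\{1,\dots,K\}$. Put $\eta=\sqrt T\epsilon$ and $w_k=1+|k-k_0|$. Let $\mathcal G$ be a maximal $\epsilon$-separated subset, in $\|\cdot\|_{k_0}$, of the polynomials that satisfy (S.11) at $k_0$. These form a bounded subset of $\mathcal Q_{k_0}$, so $|\mathcal G|\le(C/\epsilon)^C\le e^{Cn}$. By Lemma S.4(ii), telescoping, and (P2), the event of Lemma S.5 is covered by the events
$$\mathcal E_G=\big\{\|q_k\|_k\le C_2\ \text{ and }\ \|q_k-G\|_k\le C_2\eta w_k^r\ \text{ for }0\le k\le K\big\},\qquad G\in\mathcal G,$$
for a constant $C_2\ge1$.

**Step 2: linearization.** Fix $G\in\mathcal G$ and let $G_0=G(u_{k_0})$. By (S.11), its singular values lie in $[c,C]$. Let $\mathcal V=\{G_0A:A^\top=-A\}$, and let $\mathcal H$ be its orthogonal complement for the inner product $\langle\Lambda^{-1}\cdot,\Lambda^{-1}\cdot\rangle$. The two associated projections have norm at most $4$ with respect to $\|\cdot\|$.

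The map $\mathcal DU=G_0U^\top+UG_0^\top$ vanishes on $\mathcal V$. If $U$ is Frobenius-orthogonal to $\mathcal V$, then $G_0^\top U$ is symmetric, so
$$\|\mathcal DU\|^2=2\|G_0U^\top\|^2+2\|G_0^\top U\|^2\ge c\|U\|^2 .$$
Every $U\in\mathcal H$ is at distance at least $\|U\|/4$ from $\mathcal V$. Hence $\|\mathcal DU\|\asymp\|U\|$ on $\mathcal H$.

Write $q_k-G=h_k+v_k$, with coefficients in $\mathcal H$ and $\mathcal V$, respectively. Let $S^h$ be the $\mathcal H$-valued sequence obtained from $(h_{k-1},h_k)$ by the linear rule that defines $S$. Suppose that
$$\|q_i-G\|_i\le5C_2\eta w_i^r\qquad(i=k-1,k).\tag{S.16}$$
With $U=S-G$, we have $[U]_k\le C\eta w_k^r$ and
$$F-\mathcal DS^h=(GG^\top-z_kz_k^\top)+(G-G_0)U^\top+U(G-G_0)^\top+UU^\top .$$
By (S.1), (S.11), (P1), and (P2),
$$[F-\mathcal DS^h]_k\le C(\epsilon+\eta/T+\eta^2)w_k^{2r}\le C\epsilon w_k^{2r},\tag{S.17}$$
where the last step uses $1\le T\le1/\epsilon$.

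By (S.4), $P_k(q_k-q_{k-1})=P_k(h_k-h_{k-1})+P_k(v_k-v_{k-1})$. Given all the $v_k$, the posterior density of the $h_k$ is thus proportional to $\exp(-\sum_k\tilde H_k)$, where $\tilde H_k=P_k(h_k-h_{k-1})+\Phi_k$.

Put $a_k=\Gamma\|h_k\|_k^2$. By (S.5) and (P1),
$$\Gamma[S^h]_k^2\le C(a_{k-1}+a_k),\qquad\Gamma|S^h|_k^2+P_k(h_k-h_{k-1})\asymp a_{k-1}+a_k .$$
On $\mathcal E_G$ we also have $[S]_k\le C$, so $|\operatorname{dist}(S,z_k)|_k\ge c|F|_k$ by Lemma S.1. Insert these bounds and (S.17) into Lemma S.3. Absorbing the term $C\{n(a_{k-1}+a_k)\}^{1/2}$ by the arithmetic–geometric mean inequality, we obtain
$$\tilde H_k\le C_3(a_{k-1}+a_k)+Cnw_k^{4r}\quad\text{under (S.16)},\tag{S.18}$$
$$\tilde H_k\ge2c_3(a_{k-1}+a_k)-Cnw_k^{4r}\quad\text{on }\mathcal E_G.\tag{S.19}$$

**Step 3: hole filling.** For $i\ge0$, let
$$\mathcal W_i=\{0,\dots,K\}\cap[k_0-1-i,\,k_0+i],\qquad\Xi_i=\sum_{k\in\mathcal W_i}a_k .$$
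Condition on all the $v_k$ and on the $h_k$ outside $\mathcal W_i$, at values compatible with $\mathcal E_G$. Retain the $\tilde H_k$ that involve an index in $\mathcal W_i$, and normalize each $dh_k$ as in Lemma S.2.

By (S.19) and Lemma S.2, the integral of $\mathbf 1_{\mathcal E_G}\exp(c_3\Xi_i-\sum\tilde H_k)$ is at most $\exp\{Cn(i+1)^{4r+1}\}$. To bound the normalizing integral from below, restrict it to $\|h_k\|_k\le\epsilon$ for $k\in\mathcal W_i$. There (S.16) holds, so by (S.18) the integral is at least $\exp\{-C_3(\Xi_{i+1}-\Xi_i)-Cn(i+1)^{4r+1}\}$. The conditioning fixes $\Xi_{i+1}-\Xi_i$, and therefore
$$\mathbb E_{\Pi_b}\big[\mathbf 1_{\mathcal E_G}\exp\{(c_3+C_3)\Xi_i-C_3\Xi_{i+1}\}\big]\le\exp\{Cn(i+1)^{4r+1}\}.$$

Let $\vartheta=C_3/(c_3+C_3)<1$. Since $\Xi_i$ is eventually constant, telescoping gives
$$\sum_{i\ge0}(1-\vartheta)\vartheta^i\{(c_3+C_3)\Xi_i-C_3\Xi_{i+1}\}=c_3\Xi_0 .$$
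Hölder's inequality with weights $(1-\vartheta)\vartheta^i$ yields
$$\mathbb E_{\Pi_b}\big(\mathbf 1_{\mathcal E_G}e^{c_3\Xi_0}\big)\le\exp\Big\{Cn\sum_{i\ge0}\vartheta^i(i+1)^{4r+1}\Big\}\le e^{Cn}.$$
Apply Markov's inequality and a union bound over the at most $e^{Cn}$ pairs $(k_0,G)$. W.h.p., whenever $\mathcal E_G$ holds, $\|h_{k_0-1}\|_{k_0-1}+\|h_{k_0}\|_{k_0}\le C\epsilon$. Now (S.17) at $k=k_0$, and the same expansion with $q_{k_0}$ in place of $S$, prove (S.15).

**Step 4: individual times and forecasts.** Condition on states that satisfy (S.15) and $[S]_k\le C$. The last part of Lemma S.3 and a union bound give $\max_{t\le m}\|B_t\|\le C\epsilon$ w.h.p.

For $m<t<m+b$, the recursion behind (S.3) shows that $X_t-q_K(t/b)$ has independent centered Gaussian entries with variance at most $C/\Gamma$. So these matrices also have norm at most $C\epsilon$, simultaneously and w.h.p.

Combining these bounds with (S.15), (S.1), and $\|Z(t/b)-X_{0t}\|\le C\epsilon$ gives $\|X_tX_t^\top-X_{0t}X_{0t}^\top\|\le C\epsilon$ for all $t<m+b$. ∎

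## B Proofs of Theorems 2–4

We return to the original scaling.

### B.1 Proof of Theorem 2

**Lemma S.6.** *For a large constant $\kappa$ and under the conditions of Theorem 2, the following hold with probability at least $1-\delta$: the event $\mathcal N_1$ under (N1), and the event $\bigcap_{b\in\mathcal B}\mathcal N_b$ under (N2) or (N3).*

*Proof.* Let $V=\sum_{t\in J}E_t$. Its operator norm is at most twice the maximum of $|v^\top Vv|$ over a $1/4$-net of the unit sphere with at most $9^n$ points. Under (N2), or under (N1) with $|J|=1$,
$$\mathbb P_0\big(\|V\|_{\rm op}>\kappa\sqrt{n|J|}\big)\le2\cdot9^ne^{-\tau\kappa^2n/4}.$$
There are at most $e^{2n}$ intervals, which settles these cases.

For (N3) we use Corollary 3.12 of Bandeira and van Handel (2016). It concerns a symmetric $n\times n$ matrix whose upper-triangular entries are independent, symmetrically distributed, and bounded by $a$, with row sums of variances at most $s^2$. The operator norm of such a matrix exceeds $3s+x$ with probability at most $ne^{-cx^2/a^2}$.

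Let $\ell=\log(nm)$ and $|J|\le b$, and let $V'$ be an independent copy of $V$. By Bernstein's inequality, all entries of $V-V'$ are at most $a=C(\sqrt{\rho b\ell}+\ell)$ in absolute value, except with probability $(nm)^{-6}$. Apply the cited bound to the entrywise truncation at $a$, with $x=Ca\sqrt\ell$. Since $\ell^2\le n$ and $\ell^3\le n\rho b$, we get $\|V-V'\|_{\rm op}\le C\sqrt{n\rho b}$, except with probability $2(nm)^{-6}$.

Given $V$, choose a unit vector $v$ with $|v^\top Vv|=\|V\|_{\rm op}$. The variable $v^\top V'v$ has variance at most $2C_0\rho b$. By Chebyshev's inequality,
$$\mathbb P_0\big(\|V\|_{\rm op}>y+2\sqrt{C_0\rho b}\big)\le2\,\mathbb P_0(\|V-V'\|_{\rm op}>y).$$
A union bound over at most $m^3$ pairs $(J,b)$ finishes the proof. ∎

*Proof of Theorem 2.* Take $M\ge M_0$ and work on the event of Lemma S.6. Let $b_\dagger$ be the largest element of the undeleted grid that is at most $b_*$. Then $b_\dagger\ge b_*/(3r)$, so $b_\dagger\in\mathcal B$ in all settings.

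For large $n$, every $b\in\mathcal B$ has $\epsilon_b\le\epsilon_0$. If $1<b\le b_\dagger$, the definition of $b_*$ gives $L(b/m)^\beta\le\epsilon_b$. Theorem 1 thus applies to every $b\in\mathcal B$ with $b\le b_\dagger$. By the triangle inequality, $b_\dagger$ satisfies (2). Hence $\hat b\ge b_\dagger$.

Write $\Delta(X)=\max_{t<m+b_\dagger}\|X_tX_t^\top-X_{0t}X_{0t}^\top\|/(n\rho\epsilon_{b_\dagger})$. If $\hat b>b_\dagger$, then (2) with $b'=b_\dagger$ gives
$$\Pi_{\hat b}(\Delta>3M)\,\Pi_{b_\dagger}(\Delta\le M)\le2\alpha .$$
The second factor is at least $1/2$, so $\Pi_{\hat b}(\Delta>3M)\le4\alpha$. If $\hat b=b_\dagger$, the same bound follows from Theorem 1. This proves the first claim with $M_1=3\sqrt{3r}\,M$. The second follows from Lemma S.1 and (A1). Under (N1), the argument applies with $b_\dagger=1$ and does not use (A2). ∎

### B.2 Proof of Theorem 3

Divide the nodes into $d$ groups of size at least $n/(2d)$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Place the nodes of group $j\ge2$ at $\frac12\sqrt\rho\,\mathbf e_j$. For the $n_1$ nodes of the first group and $\omega\in\{0,1\}^{n_1}$, set
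$$x_{it}^\omega=\sqrt\rho\,\big[\tfrac12+a\epsilon_*\omega_i\psi\{(t-m)/b_*\}\big]\mathbf e_1,\qquad0<a\le\tfrac14 .$$
If $L(b_*/m)^\beta\ge\epsilon_*$, let $\psi$ be a fixed smooth $[0,1]$-valued function supported in $(-1,1)$ with $\psi(0)=1$. Otherwise $b_*=m$, and we let $\psi\equiv1$. Conditions (A1) and (N3) hold. For small $a$, so does (A2), since the Hölder constant is at most $Ca\epsilon_*(m/b_*)^\beta$ in the first case and is zero in the second.

The edge probabilities that depend on $\omega$ lie in $[\rho/4,9\rho/16]$ and occur at no more than $2b_*$ times. Any two of these models therefore have Kullback–Leibler divergence at most $Cn^2b_*\rho a^2\epsilon_*^2=Ca^2n$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{n_1/8}$ vectors $\omega$ at pairwise Hamming distance at least $n_1/8$. Apply Lemma S.1 to the first columns, which have nonnegative entries. The mean matrices at time $m$ are then separated by $can\rho\epsilon_*$. By the second inequality of that lemma, the latent matrices are separated by $ca\sqrt{n\rho}\,\epsilon_*$ in $\operatorname{dist}$. Fano's inequality with a small constant $a$ gives both claims. ∎

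### B.3 Proof of Theorem 4

Here constants depend only on $(\lambda,\sigma_0)$. Let $D$ be an integer and $b=Dw$. Write $z_t=x_{0it}$ and $F_t=X_tX_t^\top-X_{0t}X_{0t}^\top$. Put $Q=\sum_t\|F_t\|^2$ and $N=\sum_t\langle E_t,F_t\rangle$. With $\Pi$ the prior and $\mathcal A=\{\max_t\|F_t\|\le nh/20\}$,
$$\Pi^{\rm HC}(\mathcal A)=\frac{\mathsf N}{\mathsf D},\qquad\mathsf N=\int_{\mathcal A}e^{-\lambda Q+2\lambda N}d\Pi,\qquad\mathsf D=\int e^{-\lambda Q+2\lambda N}d\Pi .$$
By (3), $\mathbb E_0e^{\pm2\lambda N}\le e^{\lambda Q/2}$.

**The numerator.** Lemma S.1 and $z_t\ge1/2$ give $\|F_t\|^2\ge(n/5)\sum_i(|x_{it}|-z_t)^2$. On $\mathcal A$, at each time at most $n/5$ nodes have $\big||x_{it}|-z_t\big|>h/4$. At least $n/2$ nodes therefore satisfy $|x_{im}-x_{i,m-w}|\ge h/2$. A union bound over this set of nodes, together with prior independence, gives $\mathbb E_0\mathsf N\le2^n\gamma^{n/2}$, where
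$$\gamma=\sup_{\sigma>0}\mathbb E_\sigma\Big[\mathbf 1\{|x_m-x_{m-w}|\ge h/2\}\exp\Big\{-\frac{\lambda n}{10}\sum_t(|x_t|-z_t)^2\Big\}\Big].$$
Here $\mathbb E_\sigma$ refers to a scalar random walk with step variance $\sigma^2$.

If $\sigma^2\le1/(nb^2)$, the indicator has probability at most $2e^{-h^2nb^2/(8w)}=2e^{-m/(8b)}$.

If $\sigma^2>1/(nb^2)$, divide time into $\lfloor(m-1)/(2b)\rfloor$ blocks of $2b$ steps. Given the path before a block, each of its last $b$ values is Gaussian with variance at least $1/(nb)$. Each of these values therefore satisfies $\big||x_t|-z_t\big|\le(nb)^{-1/2}/4$ with probability at most $(2\pi)^{-1/2}<1/2$. By convexity, the conditional expectation of the block's exponential factor is at most
$$\frac1b\sum_{\text{last }b\text{ times}}\mathbb E_\sigma\Big[\exp\Big\{-\frac{\lambda nb}{10}(|x_t|-z_t)^2\Big\}\ \Big|\ \text{past}\Big]\le\frac{1+e^{-\lambda/160}}2<1 .$$
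For $A$ large relative to $D$ we have $m\ge4b$. The two cases then give $\gamma\le2e^{-cm/b}$, and so
$$\mathbb E_0\mathsf N\le4^ne^{-c_4nm/b},$$
with $c_4$ independent of $D$.

**The denominator.** Let $\mathcal U=\{\max_{i,t}|x_{it}-\frac12|\le(nm)^{-1/2}\}$. The half-Cauchy prior gives $\{\sigma_i\le(nm)^{-2}\}$ probability at least $c(nm)^{-2}$. The event $|x_{i1}-\frac12|\le(nm)^{-1/2}/2$ has probability at least $c(nm)^{-1/2}$. Given both, Kolmogorov's inequality keeps the walk within $(nm)^{-1/2}/2$ of $x_{i1}$ with probability at least $1/2$. Hence $\Pi(\mathcal U)\ge(nm)^{-Cn}$.

On $\mathcal U$ we have $Q\le C(n+n^2wh^2)=C\{n+nm/(D^2b)\}$. Jensen's inequality for the prior restricted to $\mathcal U$ gives
$$\mathbb E_0\mathsf D^{-1}\le\Pi(\mathcal U)^{-1}\sup_{\mathcal U}e^{3\lambda Q/2}\le\exp\Big\{Cn\log(nm)+\frac{C_4nm}{D^2b}\Big\}.$$

Since $\mathsf N/\mathsf D\le1$, the Cauchy–Schwarz inequality yields
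$$\{\mathbb E_0\Pi^{\rm HC}(\mathcal A)\}^2\le\big(\mathbb E_0\sqrt{\mathsf N/\mathsf D}\big)^2\le\exp\Big\{Cn\log(nm)-\Big(c_4-\frac{C_4}{D^2}\Big)\frac{nm}{Dw}\Big\}.$$
Choose $D$ with $C_4/D^2\le c_4/2$. Since $m/w\ge A\log(nm)$, the right side is at most $e^{-2n}$ once $A$ is large enough. ∎
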